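# Limits to the choice of representation in spectral embedding of p-value networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix of p-values can be transformed entry by entry before it is spectrally embedded, and Chernoff information can be used to choose among candidate transformations. We determine how much this choice can achieve. In our model the p-values are independent, with an unknown non-increasing density inside one anomalous cluster and a uniform density elsewhere. The Chernoff information between the two densities is at least $\delta$, and we let $\delta\to0$ after the number of nodes has gone to infinity. With $L\sim\log(1/\delta)$, the best single transformation, a clipped Student $t_2$ score, guarantees a fraction $(2+o(1))/L$ of the error exponent available at level $\delta$. The best list of $M$ transformations, from which an oracle picks the most suitable, guarantees $(4+o(1))\sqrt M/L$ when $1\ll M\ll L$. We find the order of the guarantee for every $M\le e^L$. A constant fraction requires a list of size polynomial in $1/\delta$, whereas linear combinations of $L$ transformations suffice. The results hold both for size-adjusted Chernoff information and for the true error exponent of the thresholded embedding.

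## 1 Introduction

Spectral clustering of a weighted graph depends on how the weights are represented. Gallagher et al. (2019) made this precise with a central limit theorem for the weighted stochastic block model. Following Tang and Priebe (2018), they proposed comparing representations through the Chernoff information of the limiting Gaussian components. Their main application is a network of p-values that are $\mathrm{Beta}(\alpha,1)$ inside an anomalous cluster, where their criterion prefers $-\log p$ to $p$. The journal version (Gallagher et al., 2024) adjusts the criterion for network size, adds several thresholds to the comparison, and advises trying more than one representation.

This paper asks how far that programme can be taken. We replace the Beta density by an arbitrary non-increasing one, the usual class of alternatives for p-values (Birnbaum, 1954; Heard and Rubin-Delanchy, 2018). We allow any list of $M$ representations, designed as well as possible, and let an oracle who knows the density choose from it. The question is how much information survives in the worst case.

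We answer it in the weak-signal limit. If the signal has strength $\delta$ and $L\sim\log(1/\delta)$, the surviving fraction is of order $\sqrt M/L$ for $M\le L$. Its sharp constant is $2$ when $M=1$ and $4$ when $1\ll M\ll L$. The fraction then stalls: a list whose length is any fixed power of $L$ retains only $O(L^{-1/2})$. The impossibility bounds cover all square-integrable representations, monotone or not. They also hold for the actual probability that thresholding the embedding misclassifies a node, so they do not rest on a Gaussian approximation to the tails.

The closest earlier result is due to Abelson and Tukey (1963). They found the single contrast with the best worst-case correlation with a monotone vector of Gaussian means, and its efficiency decays logarithmically in the dimension. Our representation for $M=1$ is a continuous version of their contrast, enlarged in the tails to cope with non-Gaussian signals. Tests using several contrasts are well established (Mukerjee et al., 1987), but we know of no earlier determination of the best efficiency of $M$ contrasts against monotone alternatives. The square-root law and its lower bound are our main contribution.

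Two other lines of work are related. Bhatt et al. (2021) and Pensia et al. (2024) show that quantising an observation can cost a logarithmic factor of information. There the hypotheses are known and the range of the transformation is restricted, whereas here the range is free and the alternative is unknown. Dhara et al. (2022) and Gaudio and Liu (2024) show that spectral algorithms using several matrices reach the exact recovery threshold in block models with finitely many edge labels and known, generic parameters.

## 2 Spectral embedding of p-value networks

### 2.1 The anomaly model

**Definition 1** (Monotone anomaly model). Fix $\pi\in(0,1)$ and a non-increasing probability density $g$ on $[0,1]$. Among $n$ nodes, a set $S$ of $m=\lfloor\pi n\rfloor$ is anomalous. The symmetric matrix $\mathbf W$ has independent entries for $i<j$, with density $g$ if $i,j\in S$ and uniform otherwise.

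The strength of the anomaly is the Chernoff information between $g$ and the uniform density,
$$I(g)=-\inf_{t\in(0,1)}\log\int_0^1 g(p)^t\,dp .$$
Given $g$ and the labels of all other nodes, the optimal classifier of one node errs with probability $\exp\{-(\pi I(g)+o(1))n\}$ (Chernoff, 1952). Let $\mathcal G_\delta$ be the class of non-increasing densities with $I(g)\ge\delta$. The exponent available throughout this class is $\pi\delta$.

### 2.2 Chernoff information and the error exponent

Inner products and norms of functions are those of $L^2[0,1]$. A *representation* is a function $f\in L^2[0,1]$, centred so that $\int f=0$. We embed the matrix $\mathbf A$ with entries $f(\mathbf W_{ij})$ and zero diagonal. Write $\Delta$ and $\sigma_g^2$ for the mean and variance of $f$ under $g$, and let $\sigma_0=\|f\|$.

The block mean matrix is $\mathrm{diag}(\Delta,0)$, so the adjacency spectral embedding is one-dimensional: $\hat X_i=|\lambda|^{1/2}\hat u_i$. Here $\lambda$ is the eigenvalue of $\mathbf A$ of largest magnitude and $\hat u$ is its unit eigenvector, signed so that $\sum_i\hat u_i\ge0$. In the limit theorem of Gallagher et al. (2019), the two components have centres $|\Delta|^{1/2}$ and $0$, and variances $\sigma_g^2/(\pi|\Delta|n)$ and $\sigma_0^2/(\pi|\Delta|n)$. The coefficient of $n$ in their Chernoff information is the criterion of Gallagher et al. (2024).

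**Definition 2** (Size-adjusted Chernoff information).
$$C(f,g)=\sup_{t\in(0,1)}\frac{t(1-t)}2\,\frac{\pi\Delta^2}{(1-t)\sigma_g^2+t\sigma_0^2}=\frac{\pi\Delta^2}{2(\sigma_0+\sigma_g)^2}.$$

The two-dimensional embedding of an uncentred version of $f$ gives the same value. A central limit theorem does not control exponentially small probabilities, so we also study the errors themselves.

**Definition 3** (Error exponent). Declare node $i$ anomalous if $\hat X_i>\theta$, and let $\mathrm{err}_n(\theta)$ be the largest misclassification probability of any node. Define
$$E(f,g)=\sup_{\theta\in\mathbb R}\ \liminf_{n\to\infty}\ -\frac1n\log \mathrm{err}_n(\theta).$$

We set $C=E=0$ if $\Delta=0$, when the embedding has dimension zero, or if $f$ has no finite variance under $g$.

### 2.3 Example: p-values versus log p-values

Let $g$ be uniform on $[0,e^{-\delta}]$, so that $I(g)=\delta$. Log p-values give $C=\pi\delta^2/8$, and raw p-values give $C=\frac{3\pi}2\tanh^2(\delta/2)\sim3\pi\delta^2/8$. Taking logs is therefore not always beneficial for monotone alternatives. Moreover, both representations keep only a fraction $O(\delta)$ of the available exponent.

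## 3 Choosing from a list of representations

### 3.1 Worst-case efficiency

Throughout, $Q$ denotes either $C$ or $E$, and $L=\log\{(1-\delta)/\delta\}$.

**Definition 4** (Efficiency of the best list).
$$R_M(\delta)=\sup_{f_1,\dots,f_M}\ \inf_{g\in\mathcal G_\delta}\ \max_{k\le M}\ \frac{Q(f_k,g)}{\pi\delta}.$$

The list may depend on $\delta$ but not on $g$. The choice from the list may depend on $g$.

Define the *clipped $t_2$ score*
$$f_\delta(p)=\begin{cases}B,&p\le\delta,\\[2pt] \dfrac{1-2p}{2\sqrt{p(1-p)}},&\delta<p\le1-\delta,\\[8pt] -B,&p>1-\delta,\end{cases}\qquad B=\frac{1-\delta+2(1+L/2)^{1/4}}{\sqrt{\delta(1-\delta)}}. \tag{1}$$
The middle expression is proportional to the upper $p$-quantile of Student's distribution with two degrees of freedom.

**Theorem 1** (Limits to the choice of representation). *In the monotone anomaly model, for $Q=C$ and for $Q=E$, the following hold as $\delta\to0$.*

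*(a) $R_1(\delta)=(2+o(1))/L$, and $f_\delta$ attains this value.*

*(b) If $M\to\infty$ and $M=o(L)$, then*
$$R_M(\delta)=(4+o(1))\frac{\sqrt M}{L}.$$

*(c) Up to absolute constant factors, uniformly in $M$,*
$$R_M(\delta)\asymp\begin{cases}\dfrac{\sqrt M}{L},&1\le M\le L,\\[10pt] \left\{\dfrac{\log M}{L\,\log(eL/\log M)}\right\}^{1/2},&L\le M\le e^L.\end{cases}$$

Part (a) improves the efficiency $O(\delta)$ of Section 2.3 to one that decays only logarithmically. Parts (b) and (c) show that further gains come slowly. In particular, $R_M(\delta)$ stays bounded away from zero if and only if $M\ge\delta^{-c}$ for some fixed $c>0$.

**Remark 1.** The densities that defeat a list are step functions within $O(L^{-1/2})$ of the uniform density, with $I(g)=\delta$ exactly. For each of them the tailored representation $f=g-1$ has $C(f,g)\sim\pi\delta$. The loss is thus caused by fixing the list in advance.

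**Remark 2.** For fixed $M$, our construction gives $R_M(\delta)\ge(4+o(1))M/\{(1+\sqrt M)L\}$. We do not determine the exact constant for fixed $M\ge2$.

### 3.2 The square-root law

Informally, a monotone signal can be located at any of about $L$ scales of p-value. Suppose it is divided evenly among $s$ of them. A representation spread over all scales has efficiency of order $s/L$. One concentrated on a fraction $1/M$ of the scales, which include just one of the $s$, has efficiency of order $M/(sL)$. A signal with $s=\sqrt M$ holds both to $\sqrt M/L$. The next lemma shows that no other design does better, even in the leading constant.

**Lemma 1** (A positive combination that is small for every function). *There are numbers $\gamma_M\le M$, with $\gamma_M=(2+o(1))\sqrt M$ as $M\to\infty$, such that the following holds. Let $\phi_1,\dots,\phi_M\ge0$ be functions on a finite probability space, with $\mathbb E\phi_k^2\le1$. Then there is a non-empty finite sequence of points $u_j$, with weights $w_j>0$, such that*
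$$\max_{k\le M}\Big(\sum_jw_j\phi_k(u_j)\Big)^2\le\gamma_M\sum_jw_j^2 .$$

### 3.3 Choosing versus combining

Define $R^{\mathrm{lin}}_M(\delta)$ as in Definition 4, but let the oracle embed any linear combination of $f_1,\dots,f_M$.

**Theorem 2** (Linear combinations). *In the monotone anomaly model, for $Q=C$ and for $Q=E$, if $\delta\to0$ and $1\le M=o(L)$, then*
$$R^{\mathrm{lin}}_M(\delta)=(2+o(1))\frac ML .$$
*For $M=\lfloor L\rfloor$ and small $\delta$, $R^{\mathrm{lin}}_M(\delta)$ exceeds a positive absolute constant.*

For $1\ll M\ll\sqrt L$, combining $M$ representations is therefore worth as much as choosing among about $M^2/4$.

## 4 Application: exact recovery of an anomalous cluster

The results above let $n\to\infty$ first. The guarantee for $f_\delta$ persists when the signal shrinks with $n$.

**Algorithm 1** Spectral clustering of $t_2$ scores

**Input:** p-value matrix $\mathbf W$, cluster size $m$, level $\delta$

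1. Apply (1) to the off-diagonal entries of $\mathbf W$, and set the diagonal to zero.
2. Compute the leading unit eigenvector $\hat u$, as in Section 2.2.

**Output:** $\hat S=\{i:\hat u_i>1/(2\sqrt m)\}$

**Theorem 3** (Exact recovery). *Fix $\pi\in(0,1)$ and $\epsilon>0$, and let*
$$\delta_n=(1+\epsilon)\frac{(\log n)^2}{2\pi n}.$$
*In the monotone anomaly model, Algorithm 1 with level $\delta_n$ returns $\hat S=S$ with probability tending to one, uniformly over $g\in\mathcal G_{\delta_n}$.*

For comparison, the benchmark $\exp\{-\pi nI(g)\}$ for known $g$ reaches $1/n$ at $I(g)=\log n/(\pi n)$. Theorem 3 is a sufficient condition only. Our impossibility results concern the fixed-model exponents of Section 2.2.

## 5 Conclusion

We have determined how much can be gained by choosing the representation of a p-value network with one weak, monotone anomaly. Clipped $t_2$ scores are asymptotically the best single choice in the worst case. Longer lists help only as the square root of their length, up to length $\log(1/\delta)$, and much more slowly after that. Linear combinations make far better use of the same number of representations.

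## References

Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *The Annals of Statistics*, 48(3):1452–1474.

Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *The Annals of Mathematical Statistics*, 34(4):1347–1369.

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *The Annals of Mathematical Statistics*, 23(2):193–212.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability*, 44(4):2479–2506.

Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. (2021). Information-distilling quantizers. *IEEE Transactions on Information Theory*, 67(4).

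Birnbaum, A. (1954). Combining independent tests of significance. *Journal of the American Statistical Association*, 49:559–574.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics*, 23(4):493–507.

Dhara, S., Gaudio, J., Mossel, E., and Sandon, C. (2022). The power of two matrices in spectral algorithms for community recovery. arXiv:2210.05893.

Gallagher, I., Bertiger, A., Priebe, C., and Rubin-Delanchy, P. (2019). Spectral clustering in the weighted stochastic block model. arXiv:1910.05534v1.

Gallagher, I., Jones, A., Bertiger, A., Priebe, C. E., and Rubin-Delanchy, P. (2024). Spectral embedding of weighted graphs. *Journal of the American Statistical Association*, 119(547):1923–1932.

Gaudio, J. and Liu, H. (2024). Spectral recovery in the labeled SBM. arXiv:2408.13075.

Heard, N. A. and Rubin-Delanchy, P. (2018). Choosing between methods of combining p-values. *Biometrika*, 105(1):239–246.

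Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*.

Mukerjee, H., Robertson, T., and Wright, F. T. (1987). Comparison of several treatments with a control using multiple contrasts. *Journal of the American Statistical Association*, 82:902–910.

Pensia, A., Jog, V., and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 70(1).

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Tang, M. and Priebe, C. E. (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *The Annals of Statistics*, 46(5):2360–2415.

## 6 Appendix

Throughout, $\delta$ is smaller than a suitable absolute constant. We write $\cos(h,x)=\langle h,x\rangle/(\|h\|\|x\|)$, with value $0$ if $h=0$. Matrix norms are operator norms unless stated otherwise.

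### 6.1 Thresholds and the monotone cone

For $u\in\mathbb R$, let $\tau_u=e^u/(1+e^u)$ and define the standardised threshold
$$x_u(p)=\frac{\mathbb 1(p\le\tau_u)-\tau_u}{\sqrt{\tau_u(1-\tau_u)}}.$$
A direct calculation, familiar from Anderson and Darling (1952), gives
$$\langle x_u,x_v\rangle=e^{-|u-v|/2}. \tag{2}$$

Let $\mathcal K$ be the cone of functions $x_\nu=\int x_u\,d\nu(u)$, where $\nu$ is a finite non-negative measure on $[-L,L]$, with total mass $|\nu|$. Up to null sets, $\mathcal K$ consists exactly of the centred non-increasing functions that are constant on $[0,\delta]$ and on $(1-\delta,1]$. Any two of its members have a non-negative inner product, and each $h\in\mathcal K$ has $\|h\|_\infty\le\|h\|/\sqrt\delta$.

For an interval $J=[u_1,u_2]\subseteq[-L,L]$, put
$$a_J=\tfrac12x_{u_1}+\tfrac12x_{u_2}+\tfrac14\int_Jx_u\,du\in\mathcal K.$$
Integrating (2) gives
$$\langle a_J,x_v\rangle=e^{-\operatorname{dist}(v,J)/2},\qquad\|a_J\|^2=1+|J|/4. \tag{3}$$

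Write $a=a_{[-L,L]}$ and $z=x_{-L}+x_L$. By (3), $\int_0^\tau a=\sqrt{\tau(1-\tau)}$ for $\tau\in[\delta,1-\delta]$. Also $z=\{\mathbb 1(p\le\delta)-\mathbb 1(p>1-\delta)\}/\sqrt{\delta(1-\delta)}$. Hence
$$f_\delta=a+2(1+L/2)^{1/4}z. \tag{4}$$

### 6.2 Reduction to the cone

The two criteria are controlled by angles in $\mathcal K$. We first linearise the embedding. Replacing $f$ by $-f$ changes neither criterion, so we may take $\Delta>0$. Let $\mathbf P=\Delta1_S1_S^\top$, let $\mathbf A_i$ be row $i$ of $\mathbf A$, and put $T_i=m^{-1}\sum_{j\in S}\mathbf A_{ij}$.

**Lemma 2** (Linearisation). *Fix $f,g,\pi$ with $\Delta>0$. For all small $\xi>0$ and large $n$, the inequality $\|\mathbf A-\mathbf P\|\le\xi n$ implies*
$$|\hat X_i-T_i/\sqrt\Delta|\le c\,\xi\,\|\mathbf A_i\|/\sqrt n\quad\text{for all }i,$$
*where $c$ depends only on $\pi$ and $\Delta$. If $f$ is bounded, that inequality fails with probability $e^{-\Omega(n^2)}$. If $g$ is bounded, it fails with probability $o(1)$.*

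*Proof.* The Weyl and Davis–Kahan inequalities give $\lambda=m\Delta(1+O(\xi))$ and $\|\hat u-1_S/\sqrt m\|=O(\xi)$, with the sign determined by our convention. Substituting into $\hat X_i=\lambda^{-1/2}\mathbf A_i\hat u$ proves the first claim.

For bounded $f$, apply Hoeffding's inequality to the quadratic form of $\mathbf A-\mathbb E\mathbf A$ on a $1/4$-net of the unit sphere with at most $9^n$ points, and note that $\|\mathbb E\mathbf A-\mathbf P\|=\Delta$.

For bounded $g$, split $f$ into a bounded function and a remainder $f'$ of arbitrarily small norm. The centred matrix arising from $f'$ has expected squared Frobenius norm at most $n^2\|g\|_\infty\|f'\|^2$. Markov's inequality completes the proof. ∎

Call $\mathcal H\subset\mathcal K\setminus\{0\}$ a *$\rho$-cover* if, for each non-zero $x\in\mathcal K$, some $h\in\mathcal H$ has $\cos^2(h,x)\ge\rho$.

**Lemma 3** (From a cover to a guarantee). *Let $\mathcal H$ be a $\rho$-cover, and suppose that $\eta=2\rho^{1/4}$ lies in $[\delta,1/20]$. Let $\mathcal F=\{h+t_hz:h\in\mathcal H\}$, where $0\le t_h\le\eta\|h\|$ for all $h$, and $t_h=\eta\|h\|$ for at least one $h$. For every $g\in\mathcal G_\delta$, some $f\in\mathcal F$, rescaled to unit norm, has $\Delta>0$ and*
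$$\Delta^2\ge8\delta\rho(1-12\eta),\qquad\sigma_g^2\le1+2\Delta/\sqrt\delta. \tag{5}$$
*For this $f$, both $C(f,g)$ and $E(f,g)$ are at least $\pi\delta\rho(1-13\eta)$.*

*Proof.* Obtain $x$ from $g-1$ by averaging it over each of the tails $[0,\delta]$ and $(1-\delta,1]$. Then $x\in\mathcal K$, and every $f\in\mathcal K$ has $\Delta=\langle f,x\rangle$. We claim that
$$\langle z,x\rangle\ge\eta\sqrt\delta\qquad\text{or}\qquad\|x\|^2\ge8\delta(1-8\eta). \tag{6}$$

Let $d_0=\int_0^\delta(g-1)$ and $d_1=\int_{1-\delta}^1(1-g)$, which are non-negative. If the first inequality fails, then $d_0+d_1<\eta\delta$. By monotonicity, $g\le1+\eta$ on $(\delta,1]$ and $g\ge1-\eta$ on $[0,1-\delta)$. The integral of $|g-1|$ over the two tails is therefore at most $d_0+d_1+4\eta\delta\le5\eta\delta$.

For $t\in(0,1)$ and $y\ge0$, the quantity $ty+1-t-y^t$ is at most $|y-1|$. By Taylor's theorem it is also at most $(y-1)^2/\{8(1-\eta)^2\}$ when $y\ge1-\eta$. Using the first bound on the tails and the second elsewhere,
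$$\delta(1-\eta)\le1-e^{-I(g)}=\sup_t\int(tg+1-t-g^t)\le\frac{\|x\|^2}{8(1-\eta)^2}+5\eta\delta.$$
This proves (6).

Now $\|h+t_hz\|\le(1+2\eta)\|h\|$. In the first case of (6), choose $h$ with $t_h=\eta\|h\|$. This gives $\Delta\ge\eta^2\sqrt\delta/(1+2\eta)$, so $\Delta^2\ge8\delta\rho$. In the second case, choose $h$ with $\cos^2(h,x)\ge\rho$. This gives $\Delta\ge\sqrt\rho\,\|x\|/(1+2\eta)$. The first part of (5) follows in both cases.

Put $b=\delta^{-1/2}$, so that $\|f\|_\infty\le b$. The function $2bf-f^2$ is non-increasing, because $f$ is. Chebyshev's integral inequality gives $\int(2bf-f^2)(g-1)\ge0$, that is, $\int f^2g\le1+2b\Delta$. This proves the second part of (5), and shows that $C\ge\pi\Delta^2/\{8(1+2b\Delta)\}$.

For $E$, take $\theta=\sqrt\Delta/2$. By Lemma 2, outside an event of probability $e^{-\Omega(n^2)}$, an error at node $i$ requires $|T_i-\mathbb ET_i|\ge\Delta/2-O(\xi)$. The centred summands are bounded by $2b$ and have variance at most $1+2b\Delta$. Apply Bernstein's inequality, let $n\to\infty$, and then let $\xi\to0$. We obtain
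$$\min(C,E)\ge\frac{\pi\Delta^2}{8(1+3b\Delta)}.$$
The right side increases with $\Delta$. By (5) it is at least $\pi\delta\rho(1-12\eta)/(1+9\sqrt\rho)$, and $9\sqrt\rho\le\eta$. ∎

For the converse, let $\mathcal U$ be the set of multiples of $1/\lceil L\rceil$ with absolute value at most $L-2\log L$. It has $(2+o(1))L^2$ points. Let $V$ be the span of $\{x_u:u\in\mathcal U\}$, and let $\Pi$ be the orthogonal projection onto $V$.

The members of $V$ are centred step functions. Since $d\tau_u/du\ge e^{-|u|}/4$, every step has length at least $\delta L/8$. Thus
$$\|h\|_\infty\le\|h\|\sqrt{8/(\delta L)}\qquad(h\in V). \tag{7}$$
By (2), the Gram matrix of these thresholds has row sums at most $\coth\{1/(4\lceil L\rceil)\}=(4+o(1))L$. This bounds its largest eigenvalue, so every $h\in L^2[0,1]$ satisfies
$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\langle h,x_u\rangle^2\le\Lambda\|h\|^2,\qquad\Lambda=\frac{2+o(1)}L. \tag{8}$$

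**Lemma 4** (From a direction to an alternative). *Let $x\ne0$ be a non-negative combination of $\{x_u:u\in\mathcal U\}$. There is a non-increasing density $g$ with $I(g)=\delta$ such that, for every representation $f$,*
$$\max\{C(f,g),E(f,g)\}\le(1+o(1))\,\pi\delta\cos^2(\Pi f,x).$$
*The $o(1)$ term depends only on $\delta$.*

*Proof.* Normalise $\|x\|=1$ and consider $g=1+\varepsilon x$ with $0\le\varepsilon\le4\sqrt\delta$. By (7), $\|g-1\|_\infty=O(L^{-1/2})$, so $g$ is a non-increasing density. Taylor expansion gives $I(g)=(1+o(1))\varepsilon^2/8$. By continuity we can arrange that $I(g)=\delta$, and then $\varepsilon^2=(8+o(1))\delta$.

Let $r=\cos(\Pi f,x)$, so that $\Delta=\varepsilon r\|\Pi f\|$. We may assume $r>0$. Since $\sigma_0\ge\|\Pi f\|$ and $\sigma_g^2\ge(\min g)\sigma_0^2$, we have $C\le(1+o(1))\pi\varepsilon^2r^2/8$, as required.

For $E$, put $h=\Pi f/\|\Pi f\|$ and $\kappa=\varepsilon r(1+1/L)/2$, and define
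$$q_0=1+\kappa h,\qquad q_1=g-\kappa h.$$
By (7), both are densities within $O(L^{-1/2})$ of $1$. The mean of $f$ is $(1+1/L)\Delta/2$ under $q_0$ and $(1-1/L)\Delta/2$ under $q_1$. By Taylor expansion, the Kullback–Leibler divergences $D(q_0\|1)$ and $D(q_1\|g)$ both equal $(1+o(1))\kappa^2/2=(1+o(1))\delta r^2$.

Fix $\delta$ and $\theta$. If $\theta\le\sqrt\Delta/2$, take $i\notin S$ and redraw its edges to $S$ from $q_0$. Otherwise take $i\in S$ and redraw its edges to $S$ from $q_1$. In probability, the old and new rows have norm $O(\sqrt n)$, so we still have $\|\mathbf A-\mathbf P\|=o(n)$. By Lemma 2 and the law of large numbers, node $i$ is now misclassified with probability tending to one.

Under the new law, the log-likelihood ratio of the new law to the old is $n\pi D+o(n)$ in probability, where $D$ is the relevant divergence. Changing measure back gives $\mathrm{err}_n(\theta)\ge\exp\{-n\pi D-o(n)\}$. This holds for every $\theta$, which proves the bound on $E$. ∎

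### 6.3 Proof of Lemma 1

*Proof.* Some point has $\sum_k\phi_k^2\le M$. Using that point alone shows that the constant $M$ is always valid. It remains to treat large $M$.

Put $\ell=\log M$, $s=\lceil\sqrt M\rceil$ and $H=\sqrt M/\ell^2$. Split each function into a low and a high part,
$$\phi_k^-=\phi_k\mathbb 1(\phi_k\le H),\qquad\phi_k^+=\phi_k\mathbb 1(\phi_k>H).$$
Let $\alpha_k$ and $\beta_k$ be their respective $L^2$ norms, so that $\alpha_k^2+\beta_k^2\le1$. Define the weight function
$$w=\bigg\{\frac1\ell+\frac1M\sum_{k:\,\beta_k>0}\frac{(\phi_k^+)^2}{\beta_k^2}\bigg\}^{-1/2},$$
and let $\omega^2=\mathbb Ew^2$. Then
$$w^2\le\ell,\qquad w\phi_k^+\le\beta_k\sqrt M,\qquad\omega^2\ge\frac1{1+1/\ell}, \tag{9}$$
where the last bound is Jensen's inequality.

Draw $u_1,\dots,u_s$ independently and set $w_j=w(u_j)$. Each of the following events has probability tending to one as $M\to\infty$, uniformly in the functions.

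(i) *For every $k$, $\sum_jw_j\phi_k^-(u_j)\le s\omega\alpha_k+2\sqrt{M/\ell}$.* Each summand lies in $[0,\sqrt M\ell^{-3/2}]$, has mean at most $\omega\alpha_k$, and has variance at most $\ell$. By Bernstein's inequality, the failure probability for one $k$ is at most
$$\exp\left\{-\frac{4M/\ell}{2s\ell+4M/(3\ell^2)}\right\}=M^{-3+o(1)}.$$
Now take a union bound over $k$.

(ii) *$\sum_jw_j^2\ge s\omega^2-s/\ell$.* By Chebyshev's inequality, this fails with probability at most $\ell^4/s$.

(iii) *At most $\ell^9$ pairs $i<j$ have $\phi_k^+(u_i)\phi_k^+(u_j)>0$ for some $k$.* Since $\mathbb P(\phi_k>H)\le H^{-2}$, the expected number of such pairs is at most $s^2MH^{-4}/2\le2\ell^8$. Markov's inequality applies.

Fix an outcome where all three events hold, and delete one index from each pair in (iii). By (9) and (ii), the remaining indices satisfy
$$\sum_jw_j^2\ge s\omega^2-s/\ell-\ell^{10}=(1-o(1))s\omega^2.$$
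For each $k$, at most one remaining index has $\phi_k^+(u_j)>0$. Deletion can only reduce the sum in (i). Hence, by (9) and the Cauchy–Schwarz inequality,
$$\sum_jw_j\phi_k(u_j)\le s\omega\alpha_k+\sqrt M\beta_k+2\sqrt{M/\ell}\le(1+o(1))(s^2\omega^2+M)^{1/2}.$$
The required ratio is at most $(1+o(1))\{s+M/(s\omega^2)\}\le(2+o(1))\sqrt M$. ∎

### 6.4 Proof of Theorem 1

*Proof.* **Impossibility for short lists.** Given $f_1,\dots,f_M$, let $h_k=\Pi f_k/\|\Pi f_k\|$, or $0$ if $\Pi f_k=0$. By (8), Lemma 1 applies to
$$\phi_k(u)=|\langle h_k,x_u\rangle|/\sqrt\Lambda$$
under the uniform distribution on $\mathcal U$. With the resulting points and weights, put $x=\sum_jw_jx_{u_j}$. The inner products (2) are positive, so $\|x\|^2\ge\sum_jw_j^2$. Thus $\cos^2(h_k,x)\le\Lambda\gamma_M$ for every $k$, and Lemma 4 gives
$$R_M(\delta)\le(2+o(1))\gamma_M/L,$$
uniformly in $M$. This proves the upper bounds in (a), (b) and the first line of (c).

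**Construction of short lists.** Let $M\le L$. Divide $[-L,L]$ into intervals $J_1,\dots,J_M$ of equal length, and write $a_k=a_{J_k}$. When computing $\nu(J_k)$, assign each shared endpoint to just one interval.

Let $x=x_\nu\in\mathcal K$. For $u\in J_k$, equations (2) and (3) give $\langle x_u,x\rangle\le\langle a_k,x\rangle$. They also give $\langle a,x\rangle=|\nu|$. Therefore
$$\|x\|^2\le\sum_k\nu(J_k)\langle a_k,x\rangle\le\langle a,x\rangle\max_k\langle a_k,x\rangle. \tag{10}$$

Take $h_k=a+\sqrt M\,a_k$. By (10) and the arithmetic–geometric mean inequality,
$$\max_k\langle h_k,x\rangle^2\ge4\sqrt M\|x\|^2.$$
By (3), $\langle a,a_k\rangle=\|a_k\|^2=1+L/(2M)$, and so
$$\|h_k\|^2=1+\frac L2+(M+2\sqrt M)\Big(1+\frac L{2M}\Big)=(1+M^{-1/2})(L+\sqrt M+M).$$
Thus $\{h_1,\dots,h_M\}$ is a $\rho$-cover with
$$\rho=\frac{4M}{(1+\sqrt M)(L+\sqrt M+M)}.$$
This lies between $2\sqrt M/(3L)$ and $4/\sqrt L$. Lemma 3, with every $t_h=\eta\|h\|$, gives $R_M(\delta)\ge(1-o(1))\rho$. When $M=1$ we have $\rho=1/(1+L/2)$, and by (4) the resulting representation is $2f_\delta$. This completes (a), (b) and the first line of (c), and proves Remark 2.

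For the rest of the proof, let $L\le M\le e^L$ and put
$$y=\frac{\log M}L,\qquad\psi=\Big\{\frac y{\log(e/y)}\Big\}^{1/2}.$$
Then $L^{-1/2}\le\psi\le1$, and we must show that $R_M(\delta)\asymp\psi$.

**Impossibility for long lists.** Lemma 4 always gives $R_M(\delta)\le1+o(1)$, so assume $\psi\le1/4$. Given a list, let $h_k$ again be its normalised projections onto $V$.

The set $\mathcal U_0$ of even integers in $\mathcal U$ has between $L/2$ and $L$ points. Its Gram matrix has row sums at most $\coth(1/2)<3$. The numbers $c_{ku}=|\langle h_k,x_u\rangle|$ therefore satisfy
$$\sum_{u\in\mathcal U_0}c_{ku}^2\le3,\qquad\sum_{u\in\mathcal U_0}c_{ku}\le\sqrt{3L}.$$

Let $x=\sum_{u\in\mathcal U_0}\chi_ux_u$, with the $\chi_u$ independent Bernoulli$(\psi)$. The inequality of Kearns and Saul (1998) states that, for all real $t$,
$$\mathbb Ee^{t(\chi_u-\psi)}\le\exp\left[\frac{(1-2\psi)t^2}{4\log\{(1-\psi)/\psi\}}\right].$$
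For $\psi\le1/4$, this is at most $\exp[t^2/\{2\log(1/\psi)\}]$. By the resulting sub-Gaussian tail bound and a union bound, with probability at least $3/4$,
$$\max_k|\langle h_k,x\rangle|\le\psi\sqrt{3L}+\left\{\frac{6\log(4M)}{\log(1/\psi)}\right\}^{1/2}.$$
Since $\psi L\to\infty$, we also have $\|x\|^2\ge\sum_u\chi_u\ge\psi L/4$ with probability tending to one.

Finally, $\log(4M)\le2yL$. Also $\log(e/y)\le3\log(1/\psi)$, because $\psi\le\min(\sqrt y,1/4)$. Some outcome therefore has
$$\max_k\cos^2(h_k,x)\le24\psi+\frac{48\log(4M)}{\psi L\log(1/\psi)}\le312\psi.$$
Lemma 4 gives $R_M(\delta)=O(\psi)$.

**Construction of long lists.** Let $r=\lfloor L\psi^2/20\rfloor$. If $r=0$, then $\psi=O(L^{-1/2})$ and the list of length $\lfloor L\rfloor$ constructed above suffices. Assume $r\ge1$.

Take $\lceil2L\rceil+1$ equally spaced points in $[-L,L]$, including the endpoints. Let $\mathcal H$ consist of $a$ and all sums of $r$ thresholds $x_u$ at these points, with repetition allowed. Then $|\mathcal H|\le1+(9L/r)^r$. Since $\log(180/\psi^2)\le6\log(e/y)$,
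$$r\log(9L/r)\le\frac{L\psi^2}{20}\log(180/\psi^2)\le0.3\log M,$$
and so $|\mathcal H|\le M$.

To show that $\mathcal H$ is a cover, we use Maurey's sampling argument (Pisier, 1981). Let $x=x_\nu$ with $|\nu|=1$, and put $t=\|x\|^2$. If $t\le(rL)^{-1/2}$, then
$$\cos^2(a,x)=\frac1{t(1+L/2)}\ge\sqrt{r/L}.$$

Otherwise, draw $r$ points independently from $\nu$, round each to the nearest grid point, and let $h$ be the sum of their thresholds. Rounding moves a point by at most $1/2$, so (2) gives
$$\mathbb E\langle h,x\rangle\ge e^{-1/4}rt,\qquad(\mathbb E\|h\|)^2\le\mathbb E\|h\|^2\le r+e^{1/2}r^2t.$$
Some outcome has $\langle h,x\rangle/\|h\|\ge\mathbb E\langle h,x\rangle/\mathbb E\|h\|$. For that outcome,
$$\cos^2(h,x)\ge\frac{rt}{e(1+rt)}\ge\frac16\sqrt{r/L}.$$

As $r\ge L\psi^2/40$, the set $\mathcal H$ is a $(\psi/40)$-cover, and hence a $(40^{-4}\psi)$-cover. Lemma 3 applies with the latter value and shows that $R_M(\delta)$ is at least a positive absolute constant times $\psi$. ∎

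### 6.5 Proof of Theorem 2

*Proof.* Given a space of representations of dimension at most $M$, take an orthonormal basis $(h_k)$ of its image under $\Pi$. By (8), some $u\in\mathcal U$ has $\sum_k\langle h_k,x_u\rangle^2\le M\Lambda$. Every $f$ in the space then has $\cos^2(\Pi f,x_u)\le M\Lambda$, and Lemma 4 gives the upper bound.

For the lower bound, let $M\le L$ and use $a_1,\dots,a_M$ from Section 6.4. By (3), $\langle a_k,a_{k'}\rangle=e^{-\operatorname{dist}(J_k,J_{k'})/2}$ for $k\ne k'$. Their Gram matrix has row sums at most
$$1+\frac L{2M}+\frac2{1-e^{-L/M}}\le\frac L{2M}+5=:\frac1\rho.$$

Given a non-zero $x=x_\nu$, put $h=\sum_k\nu(J_k)a_k$. By (10), $\langle h,x\rangle\ge\|x\|^2$. By (3) and the row sum bound,
$$\langle h,x\rangle\ge\sum_k\nu(J_k)^2\ge\rho\|h\|^2.$$
Multiplying these inequalities shows that the non-zero non-negative combinations of the $a_k$ form a $\rho$-cover.

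Replace $a_1$ by $a_1+\eta\|a_1\|z$, with $\eta=2\rho^{1/4}$. This sends $h=\sum_kc_ka_k$ to $h+t_hz$, where $t_h=\eta c_1\|a_1\|\le\eta\|h\|$, with equality for $h=a_1$. If $M=o(L)$, Lemma 3 gives efficiency at least $(1-o(1))\rho=(2+o(1))M/L$. If $M=\lfloor L\rfloor$, use the same argument with $\rho$ lowered to $40^{-4}$. ∎

### 6.6 Proof of Theorem 3

*Proof.* Implied constants may depend on $\pi$ and $\epsilon$, but not on $g$. Rescale $f_{\delta_n}$ to unit norm, and put $b=\delta_n^{-1/2}$, $v=1+2b\Delta$ and $\zeta=(\log n)^{-1/2}$. Here $L\sim\log n$. By (5) with $\rho=1/(1+L/2)$, for large $n$,
$$\Delta^2\ge\frac{(8+6\epsilon)\log n}m,\qquad\frac b\Delta=O(n\zeta^3),\qquad\frac{v+b\Delta}{\Delta^2}\le\frac m{(8+4\epsilon)\log n}. \tag{11}$$

Let $\mathbf Z=\mathbf A-\mathbf P$, $\lambda_*=m\Delta$ and $u_*=1_S/\sqrt m$. Above the diagonal, $\mathbf Z$ has independent centred entries bounded by $2b$, with variance at most $v$. Its diagonal entries have magnitude at most $\Delta$.

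We use the following bound (Bandeira and van Handel, 2016, Section 3.4). If a symmetric $n\times n$ matrix $\mathbf Y$ has independent centred entries bounded by $\sigma_*$, and the variances in each row sum to at most $\sigma^2$, then
$$\mathbb P(\|\mathbf Y\|\ge c\sigma+t)\le n\exp\{-t^2/(c\sigma_*^2)\}$$
for all $t\ge0$ and an absolute constant $c$. With (11), it gives $\|\mathbf Z\|=O(\zeta\lambda_*)$ with probability $1-o(1)$.

For a vector $w$ independent of row $\mathbf Z_i$, Bernstein's inequality and (11) give
$$|\mathbf Z_iw|/\lambda_*=O\big(\|w\|/\sqrt n+\zeta\|w\|_\infty\big) \tag{12}$$
with probability at least $1-n^{-2}$.

We follow the leave-one-out method of Abbe et al. (2020). Let $\mathbf Z^{(i)}$ be $\mathbf Z$ with row and column $i$ set to zero. Let $u^{(i)}$ be the leading eigenvector of $\mathbf P+\mathbf Z^{(i)}$, signed as before. It is independent of $\mathbf Z_i$. We work on the event, of probability $1-o(1)$, that the norm bound holds and that (12) holds for all $i$ with $w=u_*$, $u^{(i)}$ and $u^{(i)}-u_*$.

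By the Weyl and Davis–Kahan inequalities, $\lambda/\lambda_*=1+O(\zeta)$, and both $\hat u$ and $u^{(i)}$ are within $O(\zeta)$ of $u_*$. The Davis–Kahan inequality also gives
$$\|\hat u-u^{(i)}\|=O\left(\frac{|\mathbf Z_iu^{(i)}|+\|\mathbf Z\|\,|u^{(i)}_i|}{\lambda_*}\right)=O\big(n^{-1/2}+\zeta\|\hat u\|_\infty+\zeta\|\hat u-u^{(i)}\|\big).$$
Since $\|\hat u\|_\infty\ge n^{-1/2}$, it follows that $\|\hat u-u^{(i)}\|=O(\|\hat u\|_\infty)$.

Write $\hat u-u_*=(\hat u-u^{(i)})+(u^{(i)}-u_*)$. Using the norm bound on the first term and (12) on the second,
$$|\mathbf Z_i(\hat u-u_*)|/\lambda_*=O(\zeta\|\hat u\|_\infty).$$
The eigenvector equation now reads
$$(\lambda/\lambda_*)\hat u_i=(u_*^\top\hat u)\,u_{*i}+\mathbf Z_iu_*/\lambda_*+O(\zeta\|\hat u\|_\infty).$$
Maximising over $i$ and using (12) gives $\|\hat u\|_\infty=O(n^{-1/2})$. Hence, uniformly in $i$,
$$\sqrt m\,\hat u_i=\mathbb 1(i\in S)+\frac1{m\Delta}\sum_{j\in S\setminus\{i\}}\mathbf Z_{ij}+O(\zeta).$$

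An error at node $i$ requires the middle term to have magnitude at least $1/2-O(\zeta)$. By Bernstein's inequality and (11), this has probability at most
$$2\exp\left\{-(1-o(1))\frac{m\Delta^2}{8(v+b\Delta)}\right\}\le n^{-1-\epsilon/2+o(1)}.$$
A union bound over the nodes completes the proof. ∎
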